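# THE CLOSEST APPROACH OF k-NN DENSITY AND REGRESSION ESTIMATORS WITH VARYING k TO THE TRUE VALUE

Claude

*Autonomous unpublished manuscript*

At a fixed point of $\mathbb R^d$, we study the smallest error of the $k$-nearest neighbor density and regression estimators over $k\le N$, where $n^{4/(d+4)}\ll N\ll n$. We assume second-order smoothness, a positive density, a nonzero leading bias and, in regression, responses with bounded conditional densities and fifth moments. The smallest error is then of order $n^{-6/(d+4)}$, with a limit law given by a Brownian local time. Its mean square is much larger than this suggests, and is asymptotic to a constant times $n^{-16/(3(d+4))}$. Consequently, on the corresponding Hölder classes of order $s>2$, the unweighted estimator with a data-dependent $k$ can attain the pointwise minimax rate if and only if $d=1$ or $s\le 8d/(3d-4)$.

*Key words and phrases.* Nearest neighbor, oracle risk, saturation, induced order statistics, local time, killed random walk.

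**1. Introduction.** The $k$-nearest neighbor ($k$-NN) estimator is usually regarded as unable to profit from more than two derivatives. When its leading bias is nonzero, the best nonrandom $k$ has order $n^{4/(d+4)}$ and gives a mean squared error (MSE) of order $n^{-4/(d+4)}$, however smooth the target may be [Mack and Rosenblatt (1979), Mack (1981)]. Local data-dependent rules, such as those of Kpotufe (2011) and Zhao and Lai (2021), balance bias against variance and guarantee no faster rate. Faster rates have been obtained by admitting negative weights, as in Samworth (2012) and Okuno and Shimodaira (2020).

Bhattacharya and Mack (1987) took a different view of the estimator. For $d=1$ they treated it as a process in $k$, and showed that between two multiples of $n^{4/5}$ it behaves like a parabola plus $t^{-1}B(t)$, with $B$ a Brownian motion. They went on to construct linear combinations along this path that improve on the optimal nonrandom $k$. But a Brownian path fluctuates, and will often cross the true value. This raises a question that precedes the one about combinations: *how close to the true value does the path itself come?* The answer bounds the performance of every rule for choosing $k$ at a point.

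The nearest earlier work known to us concerns kernel estimators. Hazelton (1998) and Sain and Scott (2002) studied bandwidths at which the bias vanishes. These do not shrink with $n$, and they need not exist. Our phenomenon is local, and is produced by the noise. Devroye and Lugosi (2000) showed that no data-based variable bandwidth matches the best variable bandwidth for all densities, whereas we seek the exact limit of performance at a smooth point.

Section 2 gives the limit law, the tail and the moments of the smallest error, under the assumptions listed there. The results have the same form for density and regression. In the one-dimensional setting of Bhattacharya and Mack, the smallest error has order $n^{-6/5}$ and its mean square has order $n^{-16/15}$. In Section 3 we show that

(i) any estimator whose error lies in a specified range can be reproduced to first order by a single $k$-NN estimator, and

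(ii) the minimax MSE over all rules for choosing $k$, on a Hölder class of order $s>2$, is of the order of the larger of $n^{-2s/(2s+d)}$ and $n^{-16/(3(d+4))}$.

Thus the smoothness at which the method saturates is not 2. It is infinite for $d=1$, equals 8 for $d=2$, and decreases to $8/3$ as $d\to\infty$.

The proofs occupy Sections 4–6. We use the two devices of Bhattacharya and Mack, exponential spacings and induced order statistics, to reduce both problems to a random walk that must avoid a thin cone. Weak convergence alone does not settle that problem, because the walk can jump across the cone. Small values of random walks were studied by Chung and Erdős (1947). The idea of expressing a survival probability through the mean of the killed walk comes from the theory of one-sided boundaries; see Denisov, Sakhanenko and Wachtel (2018).

**2. The main results.** Let $(X_i,Z_i)$ be independent copies of $(X,Z)\in\mathbb R^d\times\mathbb R$, and write $\mu(u)=E(Z|X=u)$ and $\sigma^2(u)=\operatorname{Var}(Z|X=u)$. Fix $x$, and let $Y=|X-x|$ have cdf $F_Y$. Denote by $Y_{n1}<\dots<Y_{nn}$ the ordered distances of $X_1,\dots,X_n$ from $x$, and by $Z_{n1},\dots,Z_{nn}$ the corresponding responses. With $v_d$ the volume of the unit ball, the estimators are

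$$f_{nk}(x)=\frac{k-1}{nv_dY_{nk}^d},\qquad \mu_{nk}(x)=k^{-1}\sum_{j=1}^kZ_{nj}.$$

Let $M\ge1$ and $q\ge5$, and let $\mathcal B$ be the ball of radius $1/M$ about $x$. Our *standing assumptions* are the following.

1. $X$ has a density $f$. On $\mathcal B$, $f\ge1/M$, $f$ is twice continuously differentiable, and $f$ and its derivatives of orders one and two are bounded by $M$.
2. On $\mathcal B$, $\mu$ is twice continuously differentiable with the same upper bounds, and $\sigma^2(\cdot)$ is continuous at $x$.
3. $E|Z|^q\le M$. For $u\in\mathcal B$, the law of $Z$ given $X=u$ has a density bounded by $M$, and $E(|Z|^q|X=u)\le M$.

In the density problem only Assumption 1 is made, and $q$ may be arbitrarily large. Assumption 3 excludes discrete responses.

Put $\gamma=2/d$, and let $\nabla^2$ be the Laplacian. In the density problem, set

$$\theta_{nk}=f_{nk}(x),\qquad \alpha=\sigma=f(x),\qquad \beta=\frac{\nabla^2f(x)}{2(d+2)\{v_df(x)\}^\gamma},\qquad \bar\theta(r)=\frac{F_Y(r)}{v_dr^d}.$$

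In the regression problem, set $\theta_{nk}=\mu_{nk}(x)$, $\alpha=\mu(x)$, $\sigma=\sigma(x)$ and

$$\beta=\frac{\nabla^2\mu(x)+2\nabla\mu(x)\cdot\nabla f(x)/f(x)}{2(d+2)\{v_df(x)\}^\gamma},\qquad \bar\theta(r)=E(Z|Y\le r).$$

In either case Taylor's formula gives

$$\bar\theta(r)-\alpha=\{\beta+o(1)\}F_Y(r)^\gamma,\qquad r\to0.\tag{1}$$

The object of study is

$$D_n=\min_{1\le k\le N}|\theta_{nk}-\alpha|,\qquad N=N_n\le n.$$

Write $\nu=n^{4/(d+4)}$. For the exact asymptotics we add one more assumption.

4. $\beta\ne0$ and $N/\nu\to\infty$. Moreover, either $N/n\to0$, or

$$\inf_{r\ge r_0}\beta\{\bar\theta(r)-\alpha\}>0\quad\text{for every }r_0>0.\tag{2}$$

Condition (2) rules out a distant radius at which the bias happens to vanish, and it allows $N=n$.

The bias $|\beta|(k/n)^\gamma$ and the standard deviation $\sigma k^{-1/2}$ agree when $k$ equals

$$K=(\sigma/|\beta|)^{2d/(d+4)}\,\nu.$$

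Let $B$ be a standard Brownian motion and $g(t)=t^{1+\gamma}$. Let $L$ be the local time at 0 of $B+g$, normalized as an occupation density. Define

$$\Lambda=2\int_0^\infty t\,dL(t),\qquad H(y)=\lim_{z\downarrow0}z^{-1}P\{z+B(t)+g(t)>yt\text{ for all }t\ge0\}.$$

Then $0<\Lambda<\infty$ a.s. Lemma 6 shows that $H$ exists and is positive and continuous. Finally, let

$$\kappa=\tfrac14(9/2)^{1/3}\,\Gamma(5/3)\approx0.373.$$

THEOREM 1. *Under the standing assumptions and Assumption 4, for every $y>0$,*

$$P\{D_n>\sigma yK^{-3/2}\}\to Ee^{-y\Lambda}.$$

*For $0<p<1/3$, $\;ED_n^p\sim\Gamma(1+p)E(\Lambda^{-p})\,\sigma^pK^{-3p/2}$.*

THEOREM 2. *Under the same assumptions, for every $y>0$,*

$$K^{1/3}P\{D_n>\sigma yK^{-1/2}\}\to\kappa y^{-1/3}H(y).$$

*For $1/3<p<q$,*

$$ED_n^p\sim C_{d,p}\,\sigma^pK^{-p/2-1/3},\qquad C_{d,p}=\kappa p\int_0^\infty y^{p-4/3}H(y)\,dy\in(0,\infty).$$

In particular, when $d=1$,

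$$ED_n^2\sim C_{1,2}\,\sigma^{22/15}|\beta|^{8/15}\,n^{-16/15}.$$

REMARK 2.1. The exponent has the following informal explanation. The event $|\theta_{nk}-\alpha|\le\sigma K^{-1/2}$ asks a random walk to lie within $kK^{-1/2}$ of zero at time $k$. The expected number of such times up to $\tau$ has order $\tau^{3/2}K^{-1/2}$. So until $\tau\approx K^{1/3}$ the path may cross $\alpha$ freely without landing near it. It then stays on one side until time $K$ with probability about $(\tau/K)^{1/2}=K^{-1/3}$, after which the bias carries it away. These rare samples, on which the error has order $K^{-1/2}$, determine the MSE.

The next result confirms that values of $k$ as small as $K^{1/3}$ are needed.

THEOREM 3. *Under the same assumptions, let $k_0$ be integers with $k_0/K^{1/3}\to\infty$ and $k_0/K\to0$. Then for every $y>0$,*

$$(K/k_0)^{1/2}\,P\Big\{\min_{k_0\le k\le N}|\theta_{nk}-\alpha|>\sigma yK^{-1/2}\Big\}\to(2\pi)^{-1/2}H(y).$$

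*Hence the mean square of this restricted minimum is of larger order than $K^{-4/3}$.*

The upper bounds hold uniformly, and do not need Assumption 4. For real $a$, put

$$D_n^*(a)=\min_{1\le k\le\nu}|\theta_{nk}-a|.$$

THEOREM 4. *Under the standing assumptions, let $1/3\le r<q$. There are $C$ and $n_0$, depending only on $d,M,q,r$, such that for $n\ge n_0$, $|a-\alpha|\le M\nu^{-1/2}$ and $y>0$,*

$$P\{D_n^*(a)>y\nu^{-1/2}\}\le C\nu^{-1/3}y^{-r}.$$

*In particular, $ED_n^*(a)^2\le C\nu^{-4/3}$.*

REMARK 2.2. Suppose that the assumptions hold, with one $M$ and with $N=o(n)$, at almost every $x$ in a set $S$ of finite positive measure. Theorems 2 and 4 and dominated convergence give

$$E\int_SD_n^2\,dx\sim C_{d,2}\int_S\sigma^2K^{-4/3}\,dx.$$

This is a lower bound for the integrated MSE of every local rule $\hat k(x)\le N$.

**3. Applications.** Given any estimator $\tilde\alpha_n$, let $\hat k$ minimize $|\theta_{nk}-\tilde\alpha_n|$ over $k\le\nu$. Then

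$$|\theta_{n\hat k}-\tilde\alpha_n|=D_n^*(\tilde\alpha_n)\le|\tilde\alpha_n-\alpha|+D_n^*(\alpha).\tag{3}$$

This rule is not offered as an improvement on $\tilde\alpha_n$. Its purpose is to show what a choice of $k$ can achieve.

3.1. *Reproducing a given estimator.* No independence between $\tilde\alpha_n$ and the path is required in the following result.

THEOREM 5. *Under the standing assumptions, let $0<\rho_n=O(n^{-2/(d+4)})$.*

(i) *If $\tilde\alpha_n-\alpha=O_p(\rho_n)$ and $\rho_nn^{6/(d+4)}\to\infty$, then $\theta_{n\hat k}-\tilde\alpha_n=o_p(\rho_n)$.*

(ii) *If $\rho_n^{-2}(\tilde\alpha_n-\alpha)^2$ is uniformly integrable and $\rho_nn^{8/(3(d+4))}\to\infty$, then $E(\theta_{n\hat k}-\tilde\alpha_n)^2=o(\rho_n^2)$.*

PROOF. Apply Theorem 4 with $r=1/3$, enlarging $M$ if necessary. For each fixed $t$ it gives $\rho_n^{-1}D_n^*(\alpha+t\rho_n)\to0$ in probability. These functions of $t$ are Lipschitz with constant 1, so the convergence is uniform on bounded intervals. This proves (i).

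Under the conditions of (ii), $ED_n^*(\alpha)^2=o(\rho_n^2)$. By (3), $\rho_n^{-2}D_n^*(\tilde\alpha_n)^2$ is uniformly integrable, and by (i) it tends to 0 in probability. □

When $\beta\neq0$, neither lower restriction on $\rho_n$ can be relaxed: take $\tilde\alpha_n=\alpha$ and use Theorems 1 and 2.

Part (i) applies to the best linear unbiased estimators of $\alpha$ in Bhattacharya and Mack (1987). Each is therefore equivalent to a single $k$-NN estimator whose $k$ is computed from the path. Even a $\sqrt n$-consistent estimator in a parametric submodel can be reproduced. This holds in probability for $d\le7$, and in mean square, given uniform integrability, for $d=1$.

3.2. *Minimax rates for the choice of $k$.* Fix $s>2$. Let $\mathcal P_s$ consist of the distributions that satisfy the standing assumptions and the following condition on $f$ and, in regression, on $\mu$. On $\mathcal B$, the derivatives of order less than $s$ are bounded by $M$, and those of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$ and constant $M$.

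THEOREM 6. *Let $M$ be sufficiently large, depending on $d,s,q$. In both problems,*

$$\inf_{\tilde k}\ \sup_{\mathcal P_s}E(\theta_{n\tilde k}-\alpha)^2\asymp n^{-2s/(2s+d)}+n^{-16/(3(d+4))},$$

*where the infimum is over all functions $\tilde k$ of the sample with values in $\{1,\dots,n\}$. The unrestricted minimax rate $n^{-2s/(2s+d)}$ is thus attainable if and only if $d=1$ or $s\le8d/(3d-4)$.*

PROOF. The first term is the classical lower bound for all estimators [Stone (1980), Tsybakov (2009)].

For the second term, apply Theorem 2 with $N=n$ to one member of $\mathcal P_s$. In the density problem, take the standard normal density centered at $x$. In regression, take $X$ uniform on the unit ball about $x$, and $Z=|X-x|^2$ plus independent standard normal noise. Both satisfy (2).

For the upper bound, use a compactly supported kernel whose nonconstant moments of order less than $s$ vanish, with bandwidth $n^{-1/(2s+d)}$. It yields estimators $\tilde f$ of $f(x)$ and $\tilde m$ of $f(x)\mu(x)$ with MSE $O(n^{-2s/(2s+d)})$, uniformly over $\mathcal P_s$. Take $\tilde\alpha_n=\tilde f$ in the density problem and $\tilde\alpha_n=\tilde m/\max(\tilde f,1/M)$ in regression. Its MSE has the same order. By (3),

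$$|\theta_{n\hat k}-\alpha|\le2|\tilde\alpha_n-\alpha|+D_n^*(\alpha),$$

and Theorem 4 completes the proof. □

**4. A random walk and a thin cone.** Let $W_k=W_0+\xi_1+\dots+\xi_k$, with independent summands. In this section $M$ is a generic bound and $K\ge1$ is a real number. We assume throughout that

$$E|W_0|^q\le M,\qquad E|\xi_j|^q\le M,\qquad \xi_j\text{ has a density bounded by }M.\tag{4}$$

Call the walk *regular* if also $|E\xi_j|\le MK^{-1/2}$ for $j\le K$. Given Borel sets $I_k$, let $\zeta=\min\{k\ge1:W_k\in I_k\}$. Up to Corollary 1, the positive constants $c,C$ depend only on $M$ and $q$. We write $\phi_t$ for the $N(0,t)$ density and $[\cdot]$ for the integer part.

The first lemma is a standard local limit theorem [compare Petrov (1975), Chapter VII], in the uniform form that we need.

LEMMA 1. *Let a sum of $m$ of the $\xi_j$ have mean $a$, standard deviation $b$ and density $p$. Then $cm\le b^2\le Cm$ and*

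$$\sup_z|b\,p(a+bz)-\phi_1(z)|\le\omega(m),$$

*where $\omega$ is bounded, depends only on $M$ and $q$, and tends to 0. In particular, $p\le Cm^{-1/2}$.*

PROOF. A density bounded by $M$ has variance at least $1/(12M^2)$. This gives the bounds on $b$, and the case $m=1$ is immediate.

Let $\chi_j$ be the characteristic function of $\xi_j$, and let $\xi$ be the difference of two independent copies of $\xi_j$. Choose $R$, depending only on $M$, with $P(|\xi|\le R)\ge3/4$. For $t\neq0$, the set of $z\in[-R,R]$ for which $tz$ is within $\eta\min(|t|,1)$ of $2\pi\mathbb Z$ has length at most $C\eta$. For small $\eta$ its probability is at most $1/4$. Therefore

$$1-|\chi_j(t)|^2=E(1-\cos t\xi)\ge c\min(t^2,1).$$

Also $\int|\chi_j|^2\le2\pi M$. In the Fourier inversion formula for $b\,p(a+bz)$, the range $|t|>b$ thus contributes at most $C\sqrt m\,e^{-cm}$. On the remaining range the characteristic function is dominated by $e^{-ct^2}$, and Lyapunov's theorem applies. □

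LEMMA 2. *Let the walk be regular, $0<w\le1$, and $I_k\supset[0,w]$ for all $k>l$. Then*

$$\sum_{l\le k<K}E[(1+|W_k|)^{-4};\zeta>k]\le C/w.$$

PROOF. The sum is unchanged if we replace the steps after time $K$ by standard normal ones and put $I_k=\mathbb R$ for $k>K$. By Lemma 1 there is an $m_0$ such that, for $m_0\le m\le K$, the density of $W_{k+m}-W_k$ is at least $cm^{-1/2}$ on $[-2\sqrt m,2\sqrt m]$. We may assume $K\ge m_0$, since otherwise the claim is trivial. For $k\ge l$ it follows that

$$P(k<\zeta\le k+m)\ge cwm^{-1/2}P(\zeta>k,\ |W_k|\le\sqrt m).$$

The left sides sum over $k$ to at most $m$. Hence

$$\sum_{l\le k<K}P(\zeta>k,\ |W_k|\le\sqrt m)\le Cm^{3/2}/w.$$

Use this with $m=4^im_0\le K$, and split the range of $|W_k|$ dyadically. The $i$th shell contributes at most $C2^{-i}/w$. The values not covered exceed $\sqrt K/2$, and contribute at most $C/K$. □

We next record a discrete form of Tanaka's formula. If $\varphi(z)$ is $z^+$ or $z^-$, and $\varphi'$ is a one-sided derivative, then

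$$0\le\varphi(z+\xi)-\varphi(z)-\varphi'(z)\xi\le(|\xi|-|z|)^+.$$

Since $q\ge5$, we have $E(|\xi_j|-|z|)^+\le C(1+|z|)^{-4}$. So for a regular walk and $0\le l\le k\le K$,

$$|EW^\pm_{k\wedge\zeta}-EW^\pm_{l\wedge\zeta}|\le C\sum_{l\le j<k}E[(1+|W_j|)^{-4};\zeta>j]+MK^{-1/2}E(k\wedge\zeta).\tag{5}$$

LEMMA 3. *Let the walk be regular, $\tau\ge1$, and $I_k\supset[0,\tau^{-1/2}]$ for all $k\ge\tau$. Then for $1\le k\le K$ and $0\le r\le q$,*

$$E[|W_k|^r;\zeta>k]\le Ck^{r/2}(\tau/k)^{1/2},\qquad E(k\wedge\zeta)\le C(\tau k)^{1/2}.$$

PROOF. Take $l=0$ in (5). By Lemma 1, $E(1+|W_j|)^{-4}\le C(j+1)^{-1/2}$, so the terms with $j<\tau$ sum to at most $C\sqrt\tau$. Lemma 2 gives the same bound for the others. Thus

$$E|W_{k\wedge\zeta}|\le C\sqrt\tau+CK^{-1/2}E(k\wedge\zeta).$$

For $0<\delta<1$, let $Q=\max_{0\le k\le\delta K}(k+1)^{1/2}P(\zeta>k)$. If $1\le k\le\delta K$, then $E(k\wedge\zeta)\le2Q\sqrt k$. For $\eta>0$, Lemma 1 and Markov's inequality give

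$$\begin{aligned}P(\zeta>k)&\le P(\zeta>[k/2],\ |W_k|\le\eta\sqrt k)+\frac{E|W_{k\wedge\zeta}|}{\eta\sqrt k}\\&\le Ck^{-1/2}\{\eta Q+\eta^{-1}(\sqrt\tau+\sqrt\delta\,Q)\}.\end{aligned}$$

Choosing first $\eta$ and then $\delta$ small, we get $Q\le C\sqrt\tau$. By monotonicity, $P(\zeta>k)\le C(\tau/k)^{1/2}$ for all $k\le K$. This proves the case $r=0$ and, on summing, the bound on $E(k\wedge\zeta)$.

Let $S_k=\sum_{j\le k}(\xi_j-E\xi_j)$. The martingale form of Rosenthal's inequality [Burkholder (1973)] gives

$$E|S_{k\wedge\zeta}|^q\le CE(k\wedge\zeta)^{q/2}+CE(k\wedge\zeta)\le Ck^{q/2-1}E(k\wedge\zeta)\le Ck^{q/2}(\tau/k)^{1/2}.$$

Since $|W_k-S_k|\le|W_0|+M\sqrt k$, the case $r=q$ follows. For intermediate $r$, apply $u^r\le1+u^q$ to $u=|W_k|/\sqrt k$. □

Write $\Delta(k_0,N)=\min_{k_0\le k\le N}|W_k|/k$.

COROLLARY 1. *For a regular walk, $1/3\le r\le q$ and $y>0$,*

$$P\{\Delta(1,K)>yK^{-1/2}\}\le CK^{-1/3}y^{-r}.$$

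PROOF. Let $\epsilon=\min(y,1)K^{-1/2}$ and $I_k=[-\epsilon k,\epsilon k]$. Lemma 3 applies with $\tau=\epsilon^{-2/3}$. At $k=[K]$, the event implies that $\zeta>k$ and $|W_k|>ykK^{-1/2}$. For $y\le1$, the zeroth moment gives the bound $CK^{-1/3}y^{-1/3}$. For $y>1$, the $q$th moment gives $CK^{-1/3}y^{-q}$. □

For the rest of this section we consider a sequence of walks, indexed by $n$, that satisfy (4) up to time $N$. We assume that $K\to\infty$, $N/K\to\infty$ and, uniformly in $j\le N$,

$$\operatorname{Var}\xi_j\to1,\qquad K^{1/2}E\xi_j=g'(j/K)+o\{1+g'(j/K)\}.\tag{6}$$

Such walks are regular for large $n$, after enlarging $M$. By the invariance principle, $K^{-1/2}W_{[Kt]}$ converges weakly to $B(t)+g(t)$ on bounded intervals.

For large $n$ and $K\le k\le N$, (6) gives $\sum_{j\le k}E\xi_j\ge\frac12kK^{-1/2}(k/K)^\gamma$. The Hájek–Rényi inequality gives $P(\max_{TK\le k\le N}|S_k|/k>K^{-1/2})\le C/T$. Hence, for every fixed $b$,

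$$\lim_{T\to\infty}\limsup_nP\{W_k\le bkK^{-1/2}\text{ for some }TK\le k\le N\}=0.\tag{7}$$

LEMMA 4. *Suppose that either $\tau=K$ and $G=g$, or else $\tau\to\infty$, $\tau/K\to0$ and $G=0$. Fix $y,T>0$, and let $\epsilon=y\tau^{-3/2}$, $I_k=[-\epsilon k,\epsilon k]$ and $l=[T\tau]$. Let $\Lambda_G(T)=2\int_0^Tt\,dL_G(t)$, where $L_G$ is the local time at 0 of $B+G$. For $\varphi(z)=1$ and for $\varphi(z)=z^+$,*

$$E[\varphi(W_l/\sqrt\tau);\zeta>l]\to E\big[\varphi\{B(T)+G(T)\}e^{-y\Lambda_G(T)}\big].$$

PROOF. Let $J$ be the number of $k\in\{1,\dots,l\}$ with $W_k\in I_k$. For $r\ge1$,

$$E\Big[\binom Jr\varphi(W_l/\sqrt\tau)\Big]=\sum_{1\le k_1<\dots<k_r\le l}E[\varphi(W_l/\sqrt\tau);\ W_{k_i}\in I_{k_i},\ i\le r].$$

Write the sum as an integral by putting $k_i=\lceil\tau t_i\rceil$, and let $t_0=0$. The intervals $I_{k_i}$ have length asymptotic to $2yt_i\tau^{-1/2}$. By Lemma 1 and (6), for $0<t_1<\dots<t_r<T$, $\tau^r$ times the summand converges to

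$$E\varphi\{B(T-t_r)+G(T)-G(t_r)\}\prod_{i=1}^r2yt_i\,\phi_{t_i-t_{i-1}}\{G(t_i)-G(t_{i-1})\}.\tag{8}$$

Distinct consecutive indices differ by at least $\tau(t_i-t_{i-1})/2$. So, by Lemma 1, the integrand is dominated by $C^{r+1}\prod(t_i-t_{i-1})^{-1/2}$, where $C$ now depends also on $y$ and $T$.

The binomial moment therefore converges to the integral of (8). By Kac's moment formula [see Fitzsimmons and Pitman (1999)], this integral equals

$$E\big[\varphi\{B(T)+G(T)\}\{y\Lambda_G(T)\}^r\big]/r!.$$

The same conclusion for $r=0$ follows from the central limit theorem and bounded second moments. The limits are at most $C^{r+1}/\Gamma(1+r/2)$, so they are summable. Since $1(J=0)$ lies between consecutive partial sums of $\sum_r(-1)^r\binom Jr$, the lemma follows. □

LEMMA 5. *For $G=0$, $\;E[B(T)^+e^{-\Lambda_0(T)}]\to\kappa$ as $T\to\infty$.*

PROOF. By Tanaka's formula, the expectation equals $\frac12E\int_0^Te^{-\Lambda_0(t)}dL_0(t)$. Its limit is thus $U(0+)/2$, where

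$$U(\lambda)=E\int_0^\infty e^{-\lambda t-\Lambda_0(t)}\,dL_0(t),\qquad\lambda>0.$$

Apply the Itô–Tanaka formula to $\exp\{-\sqrt{2\lambda}\,|B(t)|-\lambda t-\Lambda_0(t)\}$. The $dt$ terms cancel. Taking expectations and letting $t\to\infty$, we obtain

$$1=E\int_0^\infty(\sqrt{2\lambda}+2t)e^{-\lambda t-\Lambda_0(t)}\,dL_0(t)=\sqrt{2\lambda}\,U(\lambda)-2U'(\lambda).$$

With $\Phi(\lambda)=\sqrt2\,\lambda^{3/2}/3$, this reads $(Ue^{-\Phi})'=-\frac12e^{-\Phi}$. As $U$ is positive and decreasing,

$$U(0+)=\tfrac12\int_0^\infty e^{-\Phi(\lambda)}d\lambda=\tfrac12(9/2)^{1/3}\Gamma(5/3).\qquad\square$$

Put $g_y(t)=g(t)-yt$. For $u\ge0$, define

$$h(u,z)=P\{z+B(t)+g_y(u+t)-g_y(u)>0\text{ for all }t\ge0\}.$$

LEMMA 6. *The function $h$ is continuous in $(u,z,y)$ and vanishes for $z\le0$. The limit $H(y)$ exists and is positive and continuous, and $h(u,z)/z\to H(y)$ as $u\to0$ and $z\downarrow0$.*

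PROOF. The infimum of $B(t)+g_y(u+t)-g_y(u)$, over a bounded or unbounded interval starting at 0, is a.s. negative and attained. It therefore equals the infimum over $t\ge\eta$ for some rational $\eta>0$. Each of the latter is $B(\eta)$ plus an independent variable, so the law of the infimum has no atoms. The infimum is also a.s. continuous in $(u,y)$, because $g$ grows faster than linearly. This proves the first assertion.

Let $R(t)=|ze+\mathbf B(t)|$, where $\mathbf B$ is three-dimensional Brownian motion and $e$ is a unit vector. On $[0,1]$, the law of Brownian motion from $z>0$, restricted to positive paths, is the law of $R$ weighted by $z/R(1)$ [Revuz and Yor (1999), Chapter VI]. Combining this with the Cameron–Martin formula gives

$$\frac{h(u,z)}z=E\Big[\frac{h(u+1,R(1))}{R(1)}\exp\Big\{\int_0^1g_y'(u+t)\,dR(t)-\frac12\int_0^1g_y'(u+t)^2dt\Big\}\Big].$$

Since $g''$ is locally integrable, integration by parts shows that the variable inside the expectation is a.s. continuous in $(u,z,y)$, up to and including $z=0$. Locally in these parameters it is at most $CR(1)^{-1}\exp(C\max_{t\le1}R(t))$. This is bounded in $L^{3/2}$, because $ER(1)^{-2}\le C$. The right side is therefore continuous up to $z=0$. It is positive there, because $h(1,z)>0$ for large $z$. □

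LEMMA 7. *Under (4) and (6), for every $y>0$:*

(i) $P\{\Delta(1,N)>yK^{-3/2}\}\to Ee^{-y\Lambda}$;

(ii) $K^{1/3}P\{\Delta(1,N)>yK^{-1/2}\}\to\kappa y^{-1/3}H(y)$;

(iii) *if $k_0/K^{1/3}\to\infty$ and $k_0/K\to0$, then* $(K/k_0)^{1/2}P\{\Delta(k_0,N)>yK^{-1/2}\}\to(2\pi)^{-1/2}H(y)$.

PROOF. Part (i) follows from Lemma 4 with $\tau=K$ and $\varphi=1$, on letting $T\to\infty$ and using (7).

For (ii), put $k_0=1$. In both (ii) and (iii), let $\epsilon=yK^{-1/2}$, and let $I_k=[-\epsilon k,\epsilon k]$ for $k\ge k_0$ and $I_k=\varnothing$ otherwise. The probability in question is $P(\zeta>N)$. Lemma 3 applies with $\tau=\max(k_0,\epsilon^{-2/3})=o(K)$. Fix a small $\delta>0$ and put $m=[\delta K]$. Constants may now depend on $y$, but not on $\delta$.

*After time $m$.* We have $P(\zeta>N)=E[h_n(W_m/\sqrt K);\zeta>m]$, where $h_n(z)$ is the probability that the walk started from $z\sqrt K$ at time $m$ avoids $I_k$ for $m<k\le N$.

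Let $z_n\to z$. The argument for (7) applies also to the walk restarted from $z_n\sqrt K$. By the invariance principle, (7) and the absence of atoms noted in Lemma 6, the probability that this walk stays *above* all the $I_k$ tends to $h(\delta,z-y\delta)$.

Suppose instead that it avoids the $I_k$ but is below one of them. By (7), apart from an event of arbitrarily small probability, it must then jump across the cone by time $TK+1$. Such a jump exceeds $\epsilon m$. For fixed $T$ and $\delta$, this has probability $O(K^{1-q/2})\to0$. Hence

$$h_n(z)\to h(\delta,z-y\delta)\quad\text{uniformly for }|z|\le1.$$

Let $\eta>0$. By this convergence, Lemma 6 and $0\le h_n\le1$, there is a $C_\eta$ such that, for every small $\delta$, all large $n$ and all real $z$,

$$|h_n(z)-H(y)z^+|\le\eta|z|+C_\eta(z^2+\delta).$$

Lemma 3 gives $E[|W_m/\sqrt K|^r;\zeta>m]\le C\delta^{(r-1)/2}(\tau/K)^{1/2}$ for $r=0,1,2$. Therefore

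$$\big|K^{1/2}P(\zeta>N)-H(y)E[W_m^+;\zeta>m]\big|\le C(\eta+C_\eta\sqrt\delta)\sqrt\tau.\tag{9}$$

*Before time $m$.* Let $k_0-1\le l\le m$ and $w=\min\{1,\epsilon(l+1)\}$. Since $W_\zeta^+\le\epsilon\zeta$, the killed paths contribute at most $\epsilon E(m\wedge\zeta)\le C\sqrt{\delta\tau}$ to $EW^+_{m\wedge\zeta}$ and to $EW^+_{l\wedge\zeta}$. By (5) and Lemmas 2 and 3,

$$\big|E[W_m^+;\zeta>m]-E[W_l^+;\zeta>l]\big|\le C(w^{-1}+\sqrt{\delta\tau}).\tag{10}$$

In case (ii), $\tau=\epsilon^{-2/3}$. Take $l=[T\tau]$, so that $w^{-1}\le\sqrt\tau/T$ for large $n$. By Lemma 4,

$$\tau^{-1/2}E[W_l^+;\zeta>l]\to E[B(T)^+e^{-\Lambda_0(T)}].$$

In (9) and (10), let $n\to\infty$, $T\to\infty$, $\delta\to0$ and $\eta\to0$, in that order. Lemma 5 yields $P(\zeta>N)\sim\kappa H(y)(\tau/K)^{1/2}$. This is (ii), since $(\tau/K)^{1/2}=(yK)^{-1/3}$.

In case (iii), $\tau=k_0$ for large $n$. Take $l=k_0-1$. Then $w^{-1}=o(\sqrt\tau)$, and $E[W_l^+;\zeta>l]=EW_l^+\sim(\tau/2\pi)^{1/2}$. Again (9) and (10) give the result. □

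**5. Proof of Theorems 1–4 in the density problem.** We begin with two reductions that serve for both problems.

First, it suffices to prove the assertions about probabilities. The last statement of Theorem 4 follows by integrating its tail bound, with $r=1/3$ for $y\le1$ and $r=3$ for $y>1$. Since $D_n\le D_n^*(\alpha)$ for large $n$ and $K$ is a constant multiple of $\nu$, Theorem 4 also supplies the domination needed for the moments in Theorems 1 and 2. For Theorem 1, use $r=1/3$. For Theorem 2, use $r=1/3$ when $y\le1$ and some $r\in(p,q)$ when $y>1$. The last statement of Theorem 3 follows from Markov's inequality.

Second, large values of $k$ can be discarded.

LEMMA 8. *Under the standing assumptions and Assumption 4, there is a $c>0$ such that, with probability $1-O(n^{-1/2})$,*

$$|\theta_{nk}-\alpha|\ge cn^{-1/(10d)}\quad\text{for all }n^{19/20}\le k\le N.$$

PROOF. If $V_i=1$ or $V_i=Z_i$, symmetrization and Doob's inequality give

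$$E\sup_r\Big|n^{-1}\sum_iV_i1(Y_i\le r)-EV_11(Y_1\le r)\Big|^2=O(n^{-1}),$$

where $Y_i=|X_i-x|$. So with probability $1-O(n^{-1/2})$, the relevant suprema are at most $n^{-1/4}$.

On that event, for $k\ge n^{19/20}$, we have $F_Y(Y_{nk})=(k/n)\{1+O(n^{-1/5})\}$. Since $\bar\theta$ is bounded, it follows in both problems that $\theta_{nk}=\bar\theta(Y_{nk})+O(n^{-1/5})$. By (1), together with $N=o(n)$ or (2), we have $|\bar\theta(Y_{nk})-\alpha|\ge c(k/n)^\gamma\ge cn^{-1/(10d)}$. This dominates the error term. □

Now $K^{-1/2}=o(n^{-1/(10d)})$ and $n^{-1/2}=o(K^{-1/3})$. In proving the probability limits of Theorems 1–3, we may therefore assume that $N\le n^{19/20}$. For Theorem 4 we take $N=[\nu]$.

We turn to the density problem. Let $U_{nk}=F_Y(Y_{nk})$, which are uniform order statistics. Let $\Gamma_k=e_1+\dots+e_k$, with independent standard exponential $e_j$. The likelihood ratio of $(nU_{nk})_{k\le N}$ to $(\Gamma_k)_{k\le N}$ depends only on the last coordinate $t$. It vanishes for $t\geq n$, and otherwise equals

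$$\frac{n!}{(n-N)!\,n^N}\Big(1-\frac tn\Big)^{n-N}e^t=\frac{P\{\text{Poisson}(n-t)=n-N\}}{P\{\text{Poisson}(n)=n\}}.$$

By Stirling's formula, this is at most $1+o(1)$ everywhere, and tends to 1 uniformly for $|t-N|\le n^{0.49}$. Also $P(|\Gamma_N-N|>n^{0.49})=O(n^{-1})$. Thus the probabilities $P$ and $P'$ of any event in the uniform and exponential models satisfy, for large $n$,

$$P\le2P',\qquad P=\{1+o(1)\}P'+O(n^{-1}).\tag{11}$$

For $|a-\alpha|\le M\nu^{-1/2}$, put $\Psi_a(v)=P(av_dY^d\le v)$. Then $a\Psi_a'(v)$ is the average of $f$ over the sphere of radius $\{v/(av_d)\}^{1/d}$ about $x$. Hence, for small $v$,

$$\Psi_a'(v)=1+O(\nu^{-1/2}+v^\gamma),\qquad \Psi_\alpha'(v)=1+\{(1+\gamma)\beta/\alpha+o(1)\}v^\gamma.\tag{12}$$

The first estimate is uniform under Assumption 1. Define

$$W_k=\pm\{n\Psi_a(k/n)-nU_{n,k+1}\},\qquad 0\le k<N,$$

with the sign of $\beta$, or with either sign if $\beta=0$.

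If $\rho=a/f_{n,k+1}(x)$ and $k\ge1$, then $U_{n,k+1}=\Psi_a(\rho k/n)$. Consequently

$$\frac{|W_k|}k=\Big|\int_\rho^1\Psi_a'(tk/n)\,dt\Big|,\qquad |f_{n,k+1}(x)-a|=\frac{a|1-\rho|}\rho.\tag{13}$$

The integrand is nonnegative, and tends to 1 uniformly for $t\le2$ and $k<N$.

In the exponential model, $W_k$ is a walk with $W_0=\mp e_1$ and

$$\xi_j=\pm\Big\{\int_{j-1}^j\Psi_a'(t/n)\,dt-e_{j+1}\Big\}.$$

It satisfies (4) for every $q$, with a suitable bound, and $\operatorname{Var}\xi_j=1$.

For Theorem 4, note that $(\nu/n)^\gamma=\nu^{-1/2}$. By (12), the walk is regular with $\nu-1$ in the role of $K$. If $\Delta(1,\nu-1)\le1/4$, then (13) gives $D_n^*(a)\le4a\Delta(1,\nu-1)$ for large $n$. The same bound holds otherwise, because $f_{n1}(x)=0$. Corollary 1 and (11) now prove Theorem 4.

For Theorems 1–3, take $a=\alpha=\sigma$. The definition of $K$ says that

$$(|\beta|/\sigma)(K/n)^\gamma=K^{-1/2},\tag{14}$$

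so (12) implies (6). Let $\epsilon_n\to0$ and $0<\eta<1$. By (13), for large $n$ and all $1\le k<N$,

$$\frac{|W_k|}k\le(1-\eta)\epsilon_n\ \Longrightarrow\ |f_{n,k+1}(x)-\alpha|\le\sigma\epsilon_n\ \Longrightarrow\ \frac{|W_k|}k\le(1+\eta)\epsilon_n.$$

The value $f_{n1}(x)=0$ is not within $\sigma\epsilon_n$ of $\alpha$. The three limits in Lemma 7 are continuous in $y$. Applying that lemma and (11), and letting $\eta\to0$, proves Theorems 1–3. □

**6. Proof of Theorems 1–4 in the regression problem.** The two reductions of Section 5 remain in force. Given $Y_{n1},\dots,Y_{nn}$, the induced order statistics are independent, and $Z_{nj}$ has the law of $Z$ given $Y=Y_{nj}$ [Bhattacharya (1974), Lemma 1].

For small $r$, the law of $Z$ given $Y=r$ is a mixture of the laws in Assumption 3 over the sphere $|u-x|=r$, with weights proportional to $f$. Its density and its $q$th absolute moment are therefore bounded by $M$. Its variance tends to $\sigma^2>0$ as $r\to0$. By Taylor's formula, its mean $\bar\mu(r)$ satisfies

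$$\bar\mu(r)-\alpha=O\{F_Y(r)^\gamma\},\qquad \bar\mu(r)-\alpha=\{(1+\gamma)\beta+o(1)\}F_Y(r)^\gamma.\tag{15}$$

The first estimate is uniform under the standing assumptions.

Let $\mathcal E_n$ be the event that $|nU_{nj}/j-1|\le\nu^{-1/8}$ for all $\nu^{1/2}\le j\le n$. Binomial tail bounds give

$$P(\mathcal E_n^c)\le2n\exp(-c\nu^{1/4}).\tag{16}$$

On $\mathcal E_n$, $Y_{nN}\to0$ uniformly. Condition on the distances, and put $W_0=0$ and $\xi_j=\pm(Z_{nj}-a)/\sigma$, with the sign chosen as before. Then

$$|W_k|/k=|\mu_{nk}(x)-a|/\sigma,$$

and (4) holds on $\mathcal E_n$ for large $n$, with a bound depending only on $d$, $M$ and $q$.

For Theorem 4, we have $U_{nj}\le2\nu/n$ for $j\le\nu$ on $\mathcal E_n$. By (15), the walk is regular with $\nu$ in the role of $K$, and Corollary 1 gives the required bound on $\mathcal E_n$. Off this event, use $D_n^*(a)\le\max_i|Z_i-a|$. Hölder's and Markov's inequalities give

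$$P\{D_n^*(a)>y\nu^{-1/2},\ \mathcal E_n^c\}\le P(\mathcal E_n^c)^{1-r/q}(Cn\nu^{q/2}y^{-q})^{r/q}.$$

By (16), this is at most $C\nu^{-1/3}y^{-r}$. Theorem 4 follows.

For Theorems 1–3, take $a=\alpha$. By (14) and (15), uniformly for $j\le N$ on $\mathcal E_n$, the conditional mean satisfies

$$K^{1/2}E\xi_j=\{1+o(1)\}\,g'(nU_{nj}/K).$$

Here $nU_{nj}/j\to1$ uniformly for $j\ge\nu^{1/2}$, while $j/K$ and $nU_{nj}/K$ both tend to 0 uniformly for smaller $j$. The conditional variances tend to 1 uniformly. Thus (6) holds along every sequence of configurations of the distances in $\mathcal E_n$.

It follows that the limits of Lemma 7 hold for the conditional probabilities, uniformly on $\mathcal E_n$. Taking expectations and using (16) completes the proof. □
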